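# Functional Implicit Differentiation from a Single Compactness Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the functional implicit differentiation theorem of Petrulionyte, Mairal and Arbel, under its original assumptions. One three-line lemma, applied twice, produces both the inner solution and its derivative. The argument needs no inverse Hessian, no candidate Jacobian and no uniform Taylor expansion. We also derive from it, with complete proofs, the adjoint formula for the total gradient and the convergence guarantee for the associated algorithm.

## 1 Introduction

Bilevel optimization tunes an *outer-level* variable through the solution of an *inner-level* problem. In machine learning, that solution is often a prediction function, and the inner objective can be strongly convex in this function even when it is not convex in the weights of a model. Petrulionyte et al. (2024) therefore study the problem

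$$
\min_{\omega\in\Omega}\ \mathcal F(\omega):=L_{out}(\omega,h^\star_\omega)\quad\text{s.t.}\quad h^\star_\omega=\arg\min_{h\in\mathcal H}L_{in}(\omega,h),\tag{FBO}
$$

where $\Omega=\mathbb R^d$ and $\mathcal H$ is a real Hilbert space. Their main theorem says that $h^\star_\omega$ is Fréchet differentiable in $\omega$, although the inner gradient is only assumed Hadamard differentiable. This weak assumption is what makes the theorem useful in $L_2$ spaces. The framework has since been used for non-stationary problems (Bohne et al., 2026) and in the study of generalization (El Khoury et al., 2026).

The original proof obtains the solution from an existence theorem, constructs a candidate Jacobian by inverting the Hessian, and then verifies that candidate. We show instead that **minimizing sequences and difference quotients of minimizers satisfy the same inequality**, and that this inequality forces a subsequence to converge in norm. The Jacobian can then be read off from the optimality condition.

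| Task | Petrulionyte et al. (2024) | This paper |
|---|---|---|
| Existence of $h^\star_\omega$ | Existence theorem from convex analysis | Lemma A.2 |
| Existence of the Jacobian | Lax–Milgram theorem | Lemma A.2 again |
| Control of the remainder | Uniform expansion lemma and residual estimate | No further estimate |

*Table 1: Tools used in the two proofs.*

The only Hilbert space theorem behind Lemma A.2 is that bounded sequences have weakly convergent subsequences. This fact already underlies the existence theorem cited in the original proof, so nothing is imported in place of the tools removed.

We state the theorem and its adjoint form in Section 2, and the convergence guarantee in Section 3. The whole proof of the main theorem is in Appendices A.1 and A.2. The remaining appendices concern its consequences.

**Related work on the sensitivity of monotone problems.** Two strategies are common. The first solves the linearized problem and then verifies the answer. It is followed by Petrulionyte et al. (2024) and, for generalized equations with a locally Lipschitz operator, by Wachsmuth (2021, Theorem 12). No Lipschitz assumption is available in our main theorem.

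The second strategy extracts weak limits of difference quotients. Its use by Christof and Wachsmuth (2017, Theorem 2.13) is the closest precedent for our argument. They also test with the weak limit and obtain solvability of the linearized problem as a by-product. However, they start by assuming a Taylor expansion along the quotients, which Fréchet differentiability would guarantee. Wachsmuth (2021, Remark 13(iii)) names this need for stronger differentiability as the drawback of the strategy. We avoid it by proving norm convergence *before* expanding along the quotients, after which Hadamard differentiability is enough.

The device of testing a monotonicity inequality at a weak limit is classical: it is the idea behind condition (S) of Browder (1968). Our contribution is its use to shorten the proof. The theorem itself is due to Petrulionyte et al.

## 2 Differentiating Functional Bilevel Problems

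Gradients in $h$ are identified with elements of $\mathcal H$. Following Petrulionyte et al. (2024), the *Jacobian* $\partial_\omega h^\star_\omega:\mathcal H\to\Omega$ denotes the adjoint of the Fréchet derivative of $\omega\mapsto h^\star_\omega$. The differential of $\partial_hL_{in}$ at $(\omega,h^\star_\omega)$ is written $(u,v)\mapsto B_\omega^*u+C_\omega v$, where

$$
B_\omega:=\partial_{\omega,h}L_{in}(\omega,h^\star_\omega):\mathcal H\to\Omega,\qquad C_\omega:=\partial_h^2L_{in}(\omega,h^\star_\omega):\mathcal H\to\mathcal H.
$$

### 2.1 The implicit differentiation theorem

Our main object is the following result, proven in Appendix A.2.

**Theorem 2.1 (Functional implicit differentiation; Petrulionyte et al., 2024, Theorem 2.1).** *Suppose that:*

- *every $\omega\in\Omega$ has a neighborhood on which the functions $L_{in}(\omega',\cdot)$ are $\mu$-strongly convex for a common $\mu>0$;*
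- *each $L_{in}(\omega,\cdot)$ is finite and Fréchet differentiable on $\mathcal H$;*
- *the gradient $\partial_hL_{in}$ has a Hadamard differential at every point of $\Omega\times\mathcal H$ (Definition A.1).*

*Then the minimizer $h^\star_\omega$ exists, is unique, and is Fréchet differentiable in $\omega$, with*

$$
B_\omega+\partial_\omega h^\star_\omega\,C_\omega=0.\tag{1}
$$

Invertibility of $C_\omega$ is not used in the proof. It follows afterwards, by applying the theorem to a linear perturbation of the inner objective. This gives the adjoint formula below, proven in Appendix A.3.

**Proposition 2.2 (Adjoint formula; ibid., Proposition 2.2).** *Suppose also that $L_{out}$ is jointly Fréchet differentiable, and set $g_\omega:=\partial_\omega L_{out}(\omega,h^\star_\omega)$ and $d_\omega:=\partial_hL_{out}(\omega,h^\star_\omega)$. Then $C_\omega$ is invertible, $\mathcal F$ is differentiable, and*

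$$
\nabla\mathcal F(\omega)=g_\omega+B_\omega a^\star_\omega,
$$

*where $a^\star_\omega:=-C_\omega^{-1}d_\omega$ is the unique minimizer of $L_{adj}(\omega,a):=\frac12\langle a,C_\omega a\rangle+\langle a,d_\omega\rangle$.*

### 2.2 Expected losses in $L_2$ spaces

Let $\mathbb P,\mathbb Q$ be distributions of a pair $(x,y)$ of finite-dimensional vectors, with $x$-marginals $\mathbb P_x,\mathbb Q_x$. Take $\mathcal H=L_2(\mathbb P_x;\mathbb R^{d_v})$ and

$$
L_{in}(\omega,h)=\mathbb E_{\mathbb P}[\ell_{in}(\omega,h(x),x,y)],\qquad L_{out}(\omega,h)=\mathbb E_{\mathbb Q}[\ell_{out}(\omega,h(x),x,y)].
$$

We write $v$ for the second argument of the losses. The next proposition is proven in Appendix B.

**Proposition 2.3 (Adjoint formula in $L_2$; ibid., Proposition 2.3).** *Under Assumptions (A)–(C) of Appendix B.1, Proposition 2.2 applies. With all derivatives evaluated at $(\omega,h^\star_\omega(x),x,y)$,*

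$$
L_{adj}(\omega,a)=\tfrac12\mathbb E_{\mathbb P}[a(x)^\top\partial_v^2\ell_{in}\,a(x)]+\mathbb E_{\mathbb Q}[a(x)^\top\partial_v\ell_{out}],\tag{2}
$$

$$
g_\omega=\mathbb E_{\mathbb Q}[\partial_\omega\ell_{out}],\qquad B_\omega a^\star_\omega=\mathbb E_{\mathbb P}[\partial_{\omega,v}\ell_{in}\,a^\star_\omega(x)].\tag{3}
$$

## 3 Convergence of FuncID in $L_2$ Spaces

The *FuncID* algorithm of Petrulionyte et al. (2024) fits approximations $\hat h,\hat a$ to $h^\star_\omega,a^\star_\omega$ and substitutes them in (3). It replaces the two expectations by averages over batches $\mathcal B_{out},\mathcal B_{in}$ and adds them to get an estimate $\hat g(\omega)$. The update is $\omega_{n+1}=\omega_n-\eta\hat g(\omega_n)$.

**Theorem 3.1.** *Let $\mathcal F$ be $\mathcal L$-smooth and bounded below by $\mathcal F^\star$, and let $0<\eta\le1/\mathcal L$. Under Assumptions (A)–(C), and Assumptions (a)–(d) of Appendix C.1,*

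$$
\min_{0\le n<N}\mathbb E\|\nabla\mathcal F(\omega_n)\|^2\le\frac{2(\mathcal F(\omega_0)-\mathcal F^\star)}{\eta N}+\eta\mathcal L\sigma^2+c_1\epsilon_{in}+c_2\epsilon_{adj}.
$$

*Here $\epsilon_{in},\epsilon_{adj}$ bound the sub-optimality of $\hat h,\hat a$, and the constants $c_1,c_2,\sigma^2$ are given in Appendix C.2.*

This implies Theorem 3.1 of Petrulionyte et al. (2024). The proof in Appendix C keeps their bias–variance decomposition and shortens it by comparing adjoint functions pointwise. It ends with the usual descent computation for biased gradients (see Ajalloeian and Stich, 2020), which we write out.

## 4 Discussion and concluding remarks

Strong convexity supplies enough compactness to produce both the inner solution and its derivative. The Hessian only has to be injective for the limit to be identified, and symmetric for the result to be written in the transposed form (1).

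The argument gives no rate for the first-order remainder of $h^\star_\omega$, and it uses the finite dimension of $\Omega$ to extract convergent directions. The original proof has the same two limitations.

## Appendix A Proofs for Functional Implicit Differentiation

### A.1 Preliminary results

**Definition A.1 (Hadamard differentiability).** A map $G$ between normed spaces is Hadamard differentiable at $p$ if there is a bounded linear map $D$ such that $(G(p+t_nw_n)-G(p))/t_n\to Dw$ whenever $w_n\to w$ and $0\ne t_n\to0$.

**Lemma A.2 (Compactness).** *Let $\mu>0$ and let $(q_n)$ be a sequence in $\mathcal H$. Suppose that for each fixed $v\in\mathcal H$ there is a norm-convergent sequence $(z_n)$ in $\mathcal H$ with*

$$
\tfrac\mu2\|v-q_n\|^2\le\langle z_n,v-q_n\rangle+o(1).
$$

*Then $(q_n)$ has a norm-convergent subsequence.*

*Proof.* Taking $v=0$ shows that $(q_n)$ is bounded, so a subsequence converges weakly to some $q$. Now take $v=q$. Along that subsequence, the inner product pairs a norm-convergent sequence with a weakly null one, so $\|q-q_n\|\to0$. ∎

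### A.2 Proof of Theorem 2.1

We apply Lemma A.2 first to a minimizing sequence and then to difference quotients. Write $G:=\partial_hL_{in}$.

**Existence and uniqueness of the minimizer.** Fix $\omega$ and set $f:=L_{in}(\omega,\cdot)$. Strong convexity gives, for all $h,v\in\mathcal H$,

$$
\tfrac\mu2\|v-h\|^2\le\langle G(\omega,v),v-h\rangle+f(h)-f(v).\tag{4}
$$

If $f(q_n)\to\inf f$, then the positive part of $f(q_n)-f(v)$ tends to $0$. So (4) with $h=q_n$ and Lemma A.2 give a convergent subsequence. Its limit $h^\star_\omega$ minimizes $f$ by continuity. Hence $G(\omega,h^\star_\omega)=0$, and (4) yields

$$
\tfrac\mu2\|v-h^\star_\omega\|^2\le\langle G(\omega,v),v-h^\star_\omega\rangle\qquad\text{for all }v\in\mathcal H.\tag{5}
$$

Any minimizer $v$ has $G(\omega,v)=0$, so it equals $h^\star_\omega$.

**Compactness of difference quotients.** Translate both variables so that the point under study is $\omega=0$, with $h^\star_0=0$. Write $B,C$ for $B_0,C_0$. Given nonzero $\epsilon_n\to0$ in $\Omega$, put

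$$
t_n:=\|\epsilon_n\|,\qquad u_n:=\epsilon_n/t_n,\qquad q_n:=h^\star_{\epsilon_n}/t_n.
$$

Pass to a subsequence along which $u_n\to u$ and one constant $\mu$ serves for all $\epsilon_n$. Inequality (5) at $(\epsilon_n,t_nv)$, divided by $t_n^2$, reads

$$
\tfrac\mu2\|v-q_n\|^2\le\big\langle G(t_nu_n,t_nv)/t_n,\ v-q_n\big\rangle.
$$

For each $v$, the vector $G(t_nu_n,t_nv)/t_n$ converges by Hadamard differentiability. By Lemma A.2, $q_n\to q$ in norm along a further subsequence. Hadamard differentiability now applies to the optimality condition $G(t_nu_n,t_nq_n)/t_n=0$ and gives

$$
B^*u+Cq=0.\tag{6}
$$

**Differentiability.** Inequality (5) at $(0,tv)$, divided by $t^2$, gives $\frac\mu2\|v\|^2\le\langle Cv,v\rangle$ as $t\to0$. Thus (6) has at most one solution $q$ for each $u$. It has one for every unit vector $u$, by the previous step with $\epsilon_n=u/n$, and hence for every $u$ by scaling. So (6) defines a linear map $q=Ju$, which is bounded because $\Omega$ is finite-dimensional.

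The previous step now says that every sequence of nonzero $\epsilon_n\to0$ has a subsequence along which

$$
\|h^\star_{\epsilon_n}-J\epsilon_n\|/\|\epsilon_n\|=\|q_n-Ju_n\|\to0.
$$

Therefore $J$ is the Fréchet derivative of the solution map, and $B^*+CJ=0$.

**Transposition.** Taking adjoints gives (1), since $C=C^*$. This is the classical symmetry of second derivatives, which the original proof uses without comment. We check it under the present assumptions. With $f=L_{in}(0,\cdot)$, the mean value theorem applied to $s\mapsto f(stv+tw)-f(stv)$ gives $\theta_t\in[0,1]$ with

$$
\frac{f(tv+tw)-f(tv)-f(tw)+f(0)}{t^2}=\Big\langle\frac{G(0,t(\theta_tv+w))-G(0,t\theta_tv)}{t},\,v\Big\rangle.
$$

Every sequence $t\to0$ has a subsequence along which $\theta_t$ converges, and there the right side tends to $\langle Cw,v\rangle$. So the left side, which is symmetric in $v$ and $w$, has limit $\langle Cw,v\rangle$. ∎

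### A.3 Proof of Proposition 2.2

We perturb the inner objective, in the spirit of Scellier and Bengio (2017). Fix $\omega$ and any $b\in\mathcal H$. The objective $(s,h)\mapsto L_{in}(\omega,h)+s\langle b,h\rangle$, with outer variable $s\in\mathbb R$, satisfies the assumptions of Theorem 2.1. By (6), the derivative $a$ of its minimizer at $s=0$ solves $b+C_\omega a=0$. So $C_\omega$ is onto, and it is coercive and symmetric by Appendix A.2. In particular it is invertible.

The chain rule and (1) give

$$
\nabla\mathcal F(\omega)=g_\omega+\partial_\omega h^\star_\omega\,d_\omega=g_\omega-\partial_\omega h^\star_\omega\,C_\omega a^\star_\omega=g_\omega+B_\omega a^\star_\omega.
$$

Finally, $L_{adj}(\omega,a^\star_\omega+v)-L_{adj}(\omega,a^\star_\omega)=\frac12\langle v,C_\omega v\rangle>0$ for $v\ne0$. ∎

## Appendix B The Adjoint Formula in $L_2$ Spaces

### B.1 Assumptions

From here on, $|\cdot|$ denotes Euclidean and matrix operator norms, $\|\cdot\|$ denotes the norm of $\mathcal H$, and $\rho:=1+|x|+|y|$. The losses are measurable in $(x,y)$. The constants $\mu,K>0$ below are uniform in $(v,x,y)$ and locally uniform in $\omega$. These conditions follow directly from Assumptions (A)–(L) of Petrulionyte et al. (2024).

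**(A)** $\mathbb P$ and $\mathbb Q$ have finite second moments, and $\mathrm d\mathbb Q_x=r\,\mathrm d\mathbb P_x$ with $r\le M$.

**(B)** $\ell_{in}$ is differentiable and $\mu$-strongly convex in $v$, and $\partial_v\ell_{in}$ is $C^1$ in $(\omega,v)$, with $|\partial_v^2\ell_{in}|\le K$ and $|\partial_{\omega,v}\ell_{in}|\le K(\rho+|v|)$. At $v=0$, we have $\ell_{in}\in L_1(\mathbb P)$ and $\partial_v\ell_{in}\in L_2(\mathbb P)$.

**(C)** $\ell_{out}$ is $C^1$ in $(\omega,v)$, and $\partial_v\ell_{out}$ is $K$-Lipschitz in $v$, with $|\partial_v\ell_{out}|\le K(\rho+|v|)$ and $|\partial_\omega\ell_{out}|\le K(\rho+|v|)^2$. At $v=0$, we have $\ell_{out}\in L_1(\mathbb Q)$.

### B.2 Proof of Proposition 2.3

**First derivatives.** Either loss $\ell$ satisfies

$$
|\ell(v+v')-\ell(v)-\partial_v\ell(v)^\top v'|\le\tfrac K2|v'|^2,
$$

and $\mathbb E_{\mathbb Q}|k(x)|^2\le M\|k\|^2$ for $k\in\mathcal H$. Integrating with $(v,v')=(0,h(x))$ shows that both objectives are finite. Integrating with $(v,v')=(h(x),k(x))$ shows that they are Fréchet differentiable in $h$, with remainder $O(\|k\|^2)$ locally uniformly in $\omega$, and

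$$
\partial_hL_{in}=\mathbb E_{\mathbb P}[\partial_v\ell_{in}\mid x],\qquad\partial_hL_{out}=r(x)\,\mathbb E_{\mathbb Q}[\partial_v\ell_{out}\mid x].\tag{7}
$$

These lie in $\mathcal H$, because $\mathbb E_{\mathbb P}[\,\cdot\mid x]$ and $r\,\mathbb E_{\mathbb Q}[\,\cdot\mid x]$ are bounded operators into $\mathcal H$ from $L_2(\mathbb P)$ and $L_2(\mathbb Q)$ respectively. Strong convexity of $L_{in}$ follows by integration.

For fixed $h$, dominated convergence and (C) show that $\partial_hL_{out}(\cdot,h)$ is continuous, and that $L_{out}(\cdot,h)$ is $C^1$ with gradient $\mathbb E_{\mathbb Q}[\partial_\omega\ell_{out}]$. Together with the uniform remainder, this makes $L_{out}$ jointly Fréchet differentiable.

**Hadamard differentiability.** Let $(u_n,k_n)\to(u,k)$ and $0\ne t_n\to0$. Suppressing $(x,y)$, consider

$$
\frac{\partial_v\ell_{in}(\omega+t_nu_n,h+t_nk_n)-\partial_v\ell_{in}(\omega,h)}{t_n}.
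$$

For large $n$, replacing $k_n$ by $k$ changes this by at most $K\|k_n-k\|$ in $L_2(\mathbb P)$. The new quotient converges pointwise to $(\partial_{\omega,v}\ell_{in})^\top u+\partial_v^2\ell_{in}\,k$. It is dominated by $K|k|+K(\rho+|h|)\sup_n|u_n|$, so it also converges in $L_2(\mathbb P)$.

By (B), the limit is a bounded linear function of $(u,k)$. Conditioning on $x$ proves that $\partial_hL_{in}$ is Hadamard differentiable, with

$$
\partial_h^2L_{in}\,k=\mathbb E_{\mathbb P}[\partial_v^2\ell_{in}\mid x]\,k(x),\qquad\partial_{\omega,h}L_{in}\,k=\mathbb E_{\mathbb P}[\partial_{\omega,v}\ell_{in}\,k(x)].\tag{8}
$$

Substituting these derivatives in Proposition 2.2 gives (2) and (3). ∎

## Appendix C Convergence Analysis

### C.1 Setup and assumptions

The setting is that of Petrulionyte et al. (2024, Appendix E.1). At each iteration, the batches are i.i.d. samples from $\mathbb Q$ and $\mathbb P$, independent of each other and of the current $(\omega,\hat h,\hat a)$. Let $\tilde L_{adj}$ be (2) with $\hat h$ in place of $h^\star_\omega$, and let $\tilde a$ be its minimizer. The constants below are uniform in all arguments.

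**(a)** At each iteration, $\mathbb E[L_{in}(\omega,\hat h)-L_{in}(\omega,h^\star_\omega)]\le\epsilon_{in}$ and $\mathbb E[\tilde L_{adj}(\omega,\hat a)-\tilde L_{adj}(\omega,\tilde a)]\le\epsilon_{adj}$.

**(b)** $\ell_{in}$ is $\mu$-strongly convex in $v$.

**(c)** $\partial_v^2\ell_{in}$, $\partial_{\omega,v}\ell_{in}$, $\partial_\omega\ell_{out}$ and $\partial_v\ell_{out}$ are Lipschitz in $v$, with constants $C_1,C_2,C_3,C_4$ respectively.

**(d)** $|\partial_{\omega,v}\ell_{in}|\le B_2$ and $\|d_\omega\|\le B_3$, and $\partial_\omega\ell_{out}(\omega,h^\star_\omega(x),x,y)$ has variance at most $\sigma_{out}^2$ under $\mathbb Q$.

### C.2 Proof of Theorem 3.1

Fix an iteration, and set $e:=\hat h-h^\star_\omega$ and $e':=\hat a-\tilde a$. By (a) and strong convexity,

$$
\mathbb E\|e\|^2\le2\epsilon_{in}/\mu,\qquad\mathbb E\|e'\|^2\le2\epsilon_{adj}/\mu.\tag{9}
$$

Let $\bar g$ and $V$ be the mean and variance of $\hat g$ given $(\omega,\hat h,\hat a)$.

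**Bias.** By (8), the Hessians at $h^\star_\omega$ and $\hat h$ act as multiplication by matrices $A(x),\hat A(x)\succeq\mu I$. With $\hat d:=\partial_hL_{out}(\omega,\hat h)$, we have $Aa^\star_\omega=-d_\omega$ and $\hat A\tilde a=-\hat d$. Hence $\|a^\star_\omega\|\le B_3/\mu$ and

$$
\hat A(\tilde a-a^\star_\omega)=(d_\omega-\hat d)+(A-\hat A)a^\star_\omega.
$$

By (7) and (c), $|d_\omega-\hat d|\le MC_4|e|$ almost everywhere. Therefore

$$
\mu|\tilde a-a^\star_\omega|\le(MC_4+C_1|a^\star_\omega|)\,|e|\quad\text{almost everywhere.}
$$

Comparing $\bar g$ with (3) and using Cauchy–Schwarz, we get

$$
\begin{aligned}
|\bar g-\nabla\mathcal F(\omega)|&\le\mathbb E_{\mathbb P}\big[MC_3|e|+C_2|e||a^\star_\omega|+B_2|\tilde a-a^\star_\omega|+B_2|e'|\big]\\
&\le\kappa_1\|e\|+\kappa_2\|e\|+B_2\|e'\|,
\end{aligned}
$$

where $\kappa_1:=MC_3+C_2B_3/\mu$ and $\kappa_2:=B_2(MC_4/\mu+C_1B_3/\mu^2)$. By (9),

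$$
\mathbb E|\bar g-\nabla\mathcal F(\omega)|^2\le c_1\epsilon_{in}+c_2\epsilon_{adj},\qquad c_1:=\frac{6(\kappa_1^2+\kappa_2^2)}\mu,\quad c_2:=\frac{6B_2^2}\mu.
$$

**Variance.** Independence of the samples, with (c) and (d), gives

$$
V\le\frac{2\sigma_{out}^2+2MC_3^2\|e\|^2}{|\mathcal B_{out}|}+\frac{B_2^2\|\hat a\|^2}{|\mathcal B_{in}|}.
$$

Moreover, $\|\hat a\|\le\|e'\|+\|\hat d\|/\mu\le\|e'\|+(B_3+MC_4\|e\|)/\mu$. By (9),

$$
\mathbb EV\le\sigma^2:=\frac{2\sigma_{out}^2+4MC_3^2\epsilon_{in}/\mu}{|\mathcal B_{out}|}+\frac{3B_2^2}{|\mathcal B_{in}|}\Big(\frac{2\epsilon_{adj}}\mu+\frac{B_3^2}{\mu^2}+\frac{2M^2C_4^2\epsilon_{in}}{\mu^3}\Big).
$$

**Descent.** Smoothness and $\eta\mathcal L\le1$ give

$$
\begin{aligned}
\mathbb E[\mathcal F(\omega-\eta\hat g)\mid\omega,\hat h,\hat a]
&\le\mathcal F(\omega)-\eta\nabla\mathcal F(\omega)^\top\bar g+\tfrac\eta2|\bar g|^2+\tfrac{\mathcal L\eta^2}2V\\
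&=\mathcal F(\omega)-\tfrac\eta2|\nabla\mathcal F(\omega)|^2+\tfrac\eta2|\bar g-\nabla\mathcal F(\omega)|^2+\tfrac{\mathcal L\eta^2}2V.
\end{aligned}
$$

Take expectations at $\omega=\omega_n$, insert the bias and variance bounds, and sum over $n<N$. Using $\mathcal F\ge\mathcal F^\star$ and dividing by $\eta N/2$ gives the result. ∎
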